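# Estimating Average Effects of Multivalued Treatments: Rate Exponents and the Role of the Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Lee and Salanié (2018), treatment is a Boolean function of several threshold-crossing rules. We ask how fast mean potential outcomes can be estimated. Thresholds are known and finite, the unobservables have a density that is locally bounded away from zero, and outcomes are bounded but otherwise unrestricted. For Gaussian and other Weibull-type tails, we find the exponent of the minimax rate for every assignment rule. The parametric rate is impossible, for any distribution of the thresholds, if the rule is monotone or its index is nonzero. It is attained for some zero-index rules when the thresholds are sufficiently dispersed. In particular, there is a Gaussian model with a binary treatment and four thresholds whose average treatment effect is root-$n$ estimable. This cannot happen with fewer thresholds.

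## 1 Introduction

When selection operates on unobservables, average treatment effects are usually identified "at infinity": the analyst looks for values of the instruments at which almost everyone is treated (Heckman, 1990). Such values are scarce, and Chamberlain (1986) and Khan and Tamer (2010) showed that this kind of identification rules out regular estimation. The rates that can be achieved have been studied in detail for a single index crossing a threshold.

Lee and Salanié (2018, hereafter LS) let treatment depend in an arbitrary way on $J$ threshold-crossing rules. They write the indicator of each treatment as a polynomial in the $J$ crossing indicators, and call its coefficient of degree $J$ the *index*. A nonzero index identifies the marginal treatment effect, while a zero index gives only averages of it. In both cases, instruments with full support identify the mean potential outcome.

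This leaves open how precisely that mean can be estimated, and whether the assignment rule matters. We find that it does, and that a zero index can be an advantage.

To see why, take the zero-index example of LS. There are three unobservables $v_j$ and three thresholds $q_j$, and an agent is treated when the differences $q_j-v_j$ all have the same sign. On the plane $q_1+q_2+q_3=s$, the thresholds at which she is treated form a triangle. In the coordinates $(q_1,q_2)$ its area is $(s-v_1-v_2-v_3)^2/2$. Hence, for any smooth probability density $\phi$ with compact support,

$$\int \phi''(q_1+q_2+q_3)\,\mathbf 1(v\text{ is treated at }q)\,dq=1\qquad\text{for every }v.$$

Weighting treated outcomes by $\phi''$, divided by the density of the thresholds, therefore counts every type of agent exactly once. These weights avoid the regions where the propensity score tends to one. They are large only where it tends to *zero*, and there they rarely multiply a nonzero observation. Their variance can be finite.

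We develop this observation into three results.

1. For every rule, and for unobservables and thresholds with Weibull-type tails, the minimax root mean squared error is $n^{-1/(2+\kappa)+o(1)}$. The number $\kappa$ is the value of a deterministic geometric problem (Theorem 3.1).
2. If the index is nonzero or the rule is monotone, no distribution of finite thresholds gives the rate $n^{-1/2}$ (Theorem 3.3).
3. A class of zero-index rules does give that rate with sufficiently dispersed thresholds (Theorem 3.4 and Corollary 3.5). With at most three thresholds, the example above is the only one, up to changes of sign. With four, both arms of a binary treatment can qualify.

We also compute $\kappa$ in Gaussian versions of several models. For instance, extend the example above to $J$ independent standard normal unobservables, with independent normal thresholds of variance greater than two. The treated mean is root-$n$ estimable when $J\ge3$ is odd, and it is not when $J$ is even.

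Section 2 states the model and Section 3 the general results. Section 4 contains the applications, and Section 5 discusses earlier work. Section 6 proves the main theorem. The other proofs are in the Appendix.

## 2 The Model and our Assumptions

The treatment $D$ takes values in $\{0,\dots,K-1\}$. The potential outcomes $Y_k$ lie in $[0,1]$, and $Y=Y_D$. Bounded transformations of an outcome, such as $\mathbf 1(Y_k\le y)$, are thus covered. We write $D_k=\mathbf 1(D=k)$. The data are $n$ independent copies of $(Y,D,Z)$, and the parameter is $\theta_k=EY_k$.

Selection depends on unobservables $V\in\mathbb R^J$ and thresholds $Q=Q(Z)\in\mathbb R^J$ through the indicators $S_j=\mathbf 1(V_j<Q_j)$. LS normalize each $V_j$ to be uniform. We work on the real line instead, so our finite thresholds correspond to theirs lying in $(0,1)$.

**Example 1 (Two-Way Flows).** Let $J=2$. Set $D=0$ if $S_1=S_2=1$, $D=1$ if $S_1=S_2=0$, and $D=2$ otherwise. This is the leading example of LS. □

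**Example 2 (Unanimity).** A treatment is assigned when $S_1=\dots=S_J$. The case $J=3$ is Example 3 of LS. □

**Example 3 (Unstable Histories).** Let $S_j$ be employment status in period $j=1,\dots,4$. A program enrolls ($D=1$) the workers whose status changes at least twice. The others have $D=0$. □

### 2.1 The Selection Mechanism

We fix a treatment $k$ and drop it from the notation when possible.

**Assumption 2.1 (Selection).** $D_k=\mathcal D(S)$ for a known, nonconstant function $\mathcal D:\{0,1\}^J\to\{0,1\}$. The function $Q(\cdot)$ is known.

**Assumption 2.2 (Independence).** $(Y_0,\dots,Y_{K-1},V)$ is independent of $Z$.

**Assumption 2.3 (Full Support).** $V$ has a density $f$ that is bounded away from zero on compact subsets of $\mathbb R^J$.

If $Q_j=G_j(Z_j)$ for unknown increasing bijections $G_j$ of $\mathbb R$, one can replace $Q_j$ by $Z_j$ and $V_j$ by $G_j^{-1}(V_j)$. The thresholds are then known, and our assumptions apply to the transformed variables.

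Let $d(v,q)$ be the value of $D_k$ when $V=v$ and $Q=q$. It depends only on the signs of the coordinates of $q-v$. The propensity score is $P(q)=E\,d(V,q)\in(0,1)$. The minimax risk is

$$R_n=\inf_{\hat\theta}\ \sup\ \big(E(\hat\theta-\theta)^2\big)^{1/2}.$$

The supremum is over all conditional distributions of the potential outcomes given $V$. The distributions of $V$ and $Z$ are held fixed, so our lower bounds apply even to an analyst who knows both.

### 2.2 Indices and Maximal Terms

With $\mathbf J=\{1,\dots,J\}$, there is a unique expansion

$$\mathcal D(S)=\sum_{l\subset\mathbf J}c_l\prod_{j\in l}S_j .$$

The index is $c_{\mathbf J}=\sum_s(-1)^{J-\sum_j s_j}\mathcal D(s)$. We call $l$ a *term* if $c_l\ne0$, and a *maximal term* if no other term contains it.

Let $l$ be a maximal term, and regard $e\in\{0,1\}^l$ as a vector that vanishes outside $l$. Differencing once in each direction of $l$ removes every other term. So for $\delta>0$,

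$$\sum_{e\in\{0,1\}^l}(-1)^{|l|-\sum_j e_j}\,d(x,y+\delta e)=c_l\prod_{j\in l}\mathbf 1(y_j\le x_j<y_j+\delta).\tag{2.1}$$

This is the finite-difference form of the argument behind Theorems 3.1 and A.1 of LS. When the index is zero, $l\neq\mathbf J$, and the remaining coordinates $y_{-l}$ can be chosen freely.

### 2.3 Tails

**Assumption 2.4 (Weibull-Type Tails).** $Q$ has a density $g$ that is bounded away from zero on compact sets. For some $p>0$, as $|x|\to\infty$,

$$\log f(x)=-\tfrac12 I(x)+o(|x|^p),\qquad \log g(x)=-\tfrac12 H(x)+o(|x|^p).$$

The functions $I$ and $H$ are continuous, positively homogeneous of degree $p$, and positive away from the origin.

In the *Gaussian model*, $V\sim N(0,\Sigma)$ and $Q\sim N(0,\Omega)$, where $\Sigma$ is a correlation matrix and both matrices are nonsingular. Then $p=2$, $I(x)=x'\Sigma^{-1}x$ and $H(y)=y'\Omega^{-1}y$.

## 3 Estimation Results

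### 3.1 The Exponent of the Minimax Rate

Define

$$\Lambda=\{x:I(x)<1\},\qquad \pi(y)=\inf\{I(x):d(x,y)=1\},\qquad C(y)=H(y)-\pi(y).$$

The infimum is over a fixed union of orthants translated by $y$. Hence $\pi$ and $C$ are continuous and homogeneous of degree $p$. We call $C(y)$ the *cost* of $y$.

These objects have a simple meaning. Suppose we aim for accuracy $\varepsilon=\exp(-t^p/2)$. Types outside $t\Lambda$ have probability about $\varepsilon$ and can be ignored. About $n\varepsilon^{H(y)}$ observations have thresholds near $ty$, and a fraction $\varepsilon^{\pi(y)}$ of them is treated. The local mean of $YD_k$ therefore has variance about $\varepsilon^{-C(y)}/n$.

**Definition 3.1.** A *representation* is a finite family of numbers $a_i$ and points $y_i\in\mathbb R^J$ such that

$$\sum_i a_i\,d(x,y_i)=1\qquad\text{for all }x\in\Lambda.\tag{3.1}$$

Its cost is $\max_i C(y_i)$. We denote by $\kappa$ the infimum of the costs of all representations.

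Representations exist by (2.1). Each has a point with $d(0,y_i)=1$, and hence $\pi(y_i)=0$. Thus $0\le\kappa<\infty$.

**Theorem 3.1 (Minimax exponent).** *Under Assumptions 2.1–2.4,*

$$R_n=n^{-1/(2+\kappa)+o(1)}.$$

*For every $b>\kappa$, risk at most $n^{-1/(2+b)+o(1)}$ is achieved by an estimator that uses $f$ and $g$ only through $(p,I,H)$. For an average treatment effect $\theta_k-\theta_{k'}$, the same statements hold with $\kappa=\max(\kappa_k,\kappa_{k'})$.*

*Proof.* See Section 6. □

### 3.2 Estimation with a Non-Zero Index

**Corollary 3.2.** *Under Assumptions 2.1–2.4, $\kappa\le\max_{I(y)=1}H(y)$. If the index is nonzero, then also $\kappa\ge\min_{I(y)=1}H(y)$.*

*Proof.* See Appendix A.1. □

In the Gaussian model these bounds are the extreme eigenvalues of $\Omega^{-1}\Sigma$. If $\Omega=\omega^2\Sigma$, every rule with a nonzero index has

$$R_n=n^{-\omega^2/(2\omega^2+1)+o(1)},$$

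whatever the number of thresholds. More dispersion helps, but it never delivers the parametric rate. That conclusion needs no assumption on tails.

**Theorem 3.3 (Rules that preclude the parametric rate).** *Let Assumptions 2.1–2.3 hold, and let $Q$ have any distribution on $\mathbb R^J$. Then $\sqrt n\,R_n\to\infty$ if either*

*(i) $\mathcal D(S)=\sum_l\mathcal E_l(S_l)$, where $l$ ranges over the maximal terms and every $\mathcal E_l$ is nonnegative; or*

*(ii) $\mathcal D$ is monotone, in the sense that it is nondecreasing or nonincreasing in each argument.*

*The same conclusion holds for any average treatment effect that involves treatment $k$. Condition (i) holds whenever the index is nonzero.*

*Proof.* See Appendix A.2. □

### 3.3 Estimation with a Zero Index

With a zero index, the free coordinates in (2.1) can be used to move the measurement to a region where treatment is rare.

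**Theorem 3.4 (The parametric rate).** *Let Assumptions 2.1–2.4 hold. Suppose there is a maximal term $l$ such that every nonzero $z\in\mathbb R^l$ equals $y_l$ for some $y$ with $C(y)<0$. Then $R_n=O(n^{-1/2})$.*

*This rate is achieved by an estimator that uses $f$ and $g$ only through $(p,I,H)$, and that gives weight only to observations whose propensity score is bounded away from one. If $g$ is known, there is a bounded function $w$ such that*

$$\frac1n\sum_{i=1}^n\frac{w(Q_i)}{g(Q_i)}\,Y_iD_{ki}$$

*is unbiased for $\theta$ and has finite variance. It is therefore asymptotically normal.*

*Proof.* See Appendix A.3. □

For dispersed thresholds, the hypothesis follows from a property of the rule alone.

**Definition 3.2.** A rule has the *veto property* if it has a maximal term $l$ with the following feature. For each $j\in l$ and each $s\in\{0,1\}$, some value of $S_{-l}$, together with $S_j=s$, forces $\mathcal D(S)=0$.

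**Corollary 3.5.** *Let Assumptions 2.1–2.4 hold and let the rule have the veto property. If*

$$\max_{|y|_\infty=1}H(y)<\min_{|x|_\infty=1}I(x),$$

*then the conclusions of Theorem 3.4 hold, and the first estimator can be chosen to depend only on the rule and the data. In the Gaussian model with $\Omega=\omega^2\mathrm{Id}$, this applies for every $\Sigma$ when $\omega^2>J$.*

*Proof.* Given $z\neq0$, choose $j\in l$ with $|z_j|=|z|_\infty$, and let $s=\mathbf 1(z_j>0)$. Set $y_l=z$. For $i\notin l$, set $y_i=|z|_\infty$ if the vetoing value of $S_i$ is one, and $y_i=-|z|_\infty$ otherwise.

No type with $|x|_\infty<|z|_\infty$ is treated at $y$. So $\pi(y)\ge|z|_\infty^p\min_{|x|_\infty=1} I(x)>H(y)$. In the Gaussian model, the two sides of the displayed condition are $J/\omega^2$ and $1$. □

For $J\le3$, Theorems 3.3 and 3.4 leave no gap.

**Corollary 3.6 (At most three thresholds).** *Let $J\le3$. A rule has $R_n=O(n^{-1/2})$ in some model satisfying Assumptions 2.1–2.3 if and only if $J=3$ and $\mathcal D^{-1}(1)$ consists of two opposite vertices of the cube.*

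*Proof.* See Appendix A.4. □

For $J\ge4$ we do not have a necessary and sufficient condition for the exact rate $n^{-1/2}$. Theorem 3.1 still determines the exponent.

## 4 Applications

We use the Gaussian model throughout this section.

### 4.1 Selection with Two-Way Flows

Let $\Omega=\mathrm{Id}$ in Example 1. In the normalization of LS, the thresholds are then uniform on the unit square, and $V$ has a Gaussian copula with correlation $\rho$.

**Theorem 4.1.** *Let $\rho_0=(\sqrt2-1)/2$. For treatment 2,*

$$\kappa=\begin{cases}1-\rho^2,&-1<\rho\le0,\\[2pt] 1-\rho,&0\le\rho\le\rho_0,\\[2pt] \dfrac{(1-\rho^2)(1+4\rho^2)^2}{1+16\rho^2(1-\rho^2)},&\rho_0\le\rho\le1/2,\\[8pt] (1+\rho)/2,&1/2\le\rho<1.\end{cases}$$

*Proof.* See Appendix A.5. □

A single uniform threshold gives $\kappa=1$, the cube-root exponent. Any nonzero correlation thus makes the treatment with two-way flows *easier* to evaluate than a conventional one. At $\rho=1/2$ its exponent is $4/11$. By the next theorem, that of the monotone treatments 0 and 1 is only $2/7$.

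### 4.2 The Multiple Hurdle Model

Let $D=\prod_jS_j$ and $\Omega=\omega^2\mathrm{Id}$.

**Theorem 4.2.** *For the untreated arm,*

$$\kappa_0=\omega^{-2}\min\{a'\Sigma a:\ a\ge0,\ |a|=1\}.$$

*If all entries of $\Sigma$ are nonnegative, then $\kappa_0=\omega^{-2}$, and the treated arm has $\kappa_1=\omega^{-2}\lambda_{\max}(\Sigma)$.*

*Proof.* See Appendix A.6. □

With a common correlation $\rho\ge0$, the average treatment effect has $\kappa=(1+(J-1)\rho)/\omega^2$. Additional hurdles worsen the exponent only when $\rho>0$.

### 4.3 Unanimity

The rule of Example 2 has index $1+(-1)^J$.

**Theorem 4.3.** *Let $J\ge2$, $\Sigma=\mathrm{Id}$ and $\Omega=\omega^2\mathrm{Id}$. If $J$ is even, $\kappa=\omega^{-2}$. If $J$ is odd,*

$$\kappa=\max\big\{0,\ \min(\omega^{-2},\,2\omega^{-2}-1)\big\},$$

*and $R_n=O(n^{-1/2})$ when $\omega^2>2$.*

*Proof.* See Appendix A.7. □

### 4.4 A Binary Treatment with a Root-$n$ Average Effect

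**Theorem 4.4.** *In Example 3, let $\Sigma$ be arbitrary and $\Omega=\omega^2\mathrm{Id}$ with $\omega>2$. The minimax risk for $E(Y_1-Y_0)$ is $O(n^{-1/2})$. Under Assumptions 2.1–2.3, no binary treatment with $J\le3$ has this property, whatever the distribution of $Q$.*

*Proof.* Let $X_{ij}=S_i+S_j-2S_iS_j$. Then

$$D_1=\tfrac12(X_{12}+X_{23}+X_{34}-X_{14}),$$

so $l=\{1,2\}$ is a maximal term of both $D_1$ and $D_0=1-D_1$. Write $\bar s=1-s$, and let $*$ denote an arbitrary entry. The histories $(s,*,\bar s,\bar s)$ and $(*,s,s,s)$ have at most one change. The histories $(s,*,\bar s,s)$ and $(*,s,\bar s,s)$ have at least two. Both arms thus have the veto property, and Corollary 3.5 applies.

When $J\le3$, the two arms cannot both be pairs of opposite vertices of the three-dimensional cube. Appendix A.4 then shows that one of them satisfies condition (i) of Theorem 3.3. □

## 5 Relation to the Existing Literature

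### 5.1 Identification at Infinity

Andrews and Schafgans (1998) study a smoothed version of Heckman's (1990) estimator of the intercept in a sample selection model. Khan and Tamer (2010) show how rates for irregularly identified parameters depend on the relative tails of regressors and errors. Goh (2018) obtains optimal rates for the intercept under smoothness conditions.

Selection in these papers is governed by one index. With $J=1$, our $\kappa$ reduces to a ratio of tail coefficients, in line with Khan and Tamer. The dependence on the assignment rule, and the gain $\pi(y)$ from rare treatment, play no part in that case.

### 5.2 Two-Sided Selection

The closest antecedent of Theorem 3.4 is Lewbel (2007); see also Lewbel and Yang (2016). When $D=\mathbf 1(\alpha_0\le Z+V\le\alpha_1)$, every type is treated on an interval of instrument values of the same length. Inverse density weighting then recovers the treated mean. The triangle in our Introduction is a multidimensional version of that idea.

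In their model both thresholds share one unobservable, and each type is untreated on an unbounded set of instrument values. Theorem 4.4 has unobservables with full joint support and gives weights with finite variance for both arms.

### 5.3 Multidimensional Selection

Tsuda (2022), Kamat, Norris and Pecenco (2023) and Goff (2024) extend or revisit the identification analysis of LS. Navjeevan, Pinto and Santos (2023) treat a general class of potential outcome models that can accommodate it. They characterize identification, and finiteness of the efficiency bound, through a linear map on functions of the observables. Equation (3.1) is a truncated version of their identifying equation.

Our results show how the assignment rule determines whether that equation has a solution with finite variance, and what rate remains when it does not. We know of no earlier minimax rate for general threshold rules, and of no earlier link between the index and root-$n$ estimation.

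### 5.4 Statistical Tools

The duality between linear estimators and two-point lower bounds goes back to Donoho and Liu (1991). Choosing weights by minimizing a worst-case bias and a variance, as in Lemma 6.2, follows the approach of Armstrong and Kolesár (2021). The set $\Lambda$ is the limit set of multivariate extreme value theory (Nolde and Wadsworth, 2022).

When $\Omega=\Sigma$ and the index is nonzero, Corollary 3.2 gives the exponent $1/3$ in every dimension. A similar phenomenon is known for multivariate current status data (Gao and Wellner, 2013; Groeneboom, 2013). The polynomial in Section 4.4 is the one in the inequality of Clauser, Horne, Shimony and Holt (1969).

## 6 Proof of Theorem 3.1

We begin with three lemmas. We then turn a representation into an estimator. Finally, we turn the absence of a cheap representation into two models that are hard to distinguish.

**Step 1: Preliminary bounds.**

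Let $A_y=y+[0,1)^J$. Let $U$ be uniform on $[0,1)^J$ and independent of everything else. Define

$$\bar B(y)=\int_{A_y}E[Y_kd(V,q)]\,dq=E[Y_k\,d(V-U,y)],$$

$$\bar P(y)=\Pr\big(d(V,q)=1\text{ for some }q\in A_y\big),\qquad \Gamma(y)=\int_{A_y}\frac{dq}{g(q)}.$$

**Lemma 6.1.** *As $s\to\infty$, each of the events $I(V)\ge s$, $I(V-U)\ge s$ and $H(Q)\ge s$ has probability at most $e^{-s/2+o(s)}$. As $|y|\to\infty$, both $\log P(y)$ and $\log\bar P(y)$ equal $-\pi(y)/2+o(|y|^p)$, and $\log\Gamma(y)=H(y)/2+o(|y|^p)$.*

*Proof.* A bounded shift of the argument changes a continuous homogeneous function of degree $p$ by $o(|y|^p)$. This gives the claim on $\Gamma$. It also shows that $e^{\gamma I(V)/2}$, $e^{\gamma I(V-U)/2}$ and $e^{\gamma H(Q)/2}$ are integrable for every $\gamma<1$. Markov's inequality gives the first claim.

Since $d(V,q)=1$ implies $I(V)\ge\pi(q)$, the same inequality gives the upper bound on $\bar P$, and hence on $P\le\bar P$.

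For the lower bound, let $x^*$ attain $\pi(y)$ in the closure of an orthant of treated types. Since $I(x^*)\le I(y)$, we have $|x^*|=O(|y|)$. The orthant contains an open unit cube with vertex $x^*$. On that cube, $\log f\ge-\pi(y)/2-o(|y|^p)$ by Assumptions 2.3 and 2.4. □

**Lemma 6.2.** *There is an estimator $\hat B(y)$, which uses neither $f$ nor $g$ and gives weight only to observations with $Q_i\in A_y$, such that*

$$E\big(\hat B(y)-\bar B(y)\big)^2\le M_J\,\bar P(y)\,\Gamma(y)/n.$$

*The constant $M_J$ depends only on $J$.*

*Proof.* Consider weights $\lambda\in\mathbb R^n$ with $\lambda_i=0$ whenever $Q_i\notin A_y$. Let

$$\Delta(\lambda)=\sup_R\Big|\sum_i\lambda_i\mathbf 1(Q_i\in R)-\mathrm{vol}(R\cap A_y)\Big|,$$

where $R$ ranges over products of intervals. Let $\hat\lambda$ minimize the strictly convex function $\Delta(\lambda)^2+|\lambda|^2$, and set $\hat B(y)=\sum_i\hat\lambda_iY_iD_{ki}$.

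Condition on the instruments. The variance is at most $\bar P(y)|\hat\lambda|^2$. For each $v$, the set $\{q:d(v,q)=1\}$ is a disjoint union of at most $2^J$ products of intervals. Hence

$$\Big|\sum_i\hat\lambda_id(v,Q_i)-\int_{A_y}d(v,q)\,dq\Big|\le2^J\Delta(\hat\lambda).$$

The left side vanishes unless $v$ is treated somewhere in $A_y$. So the bias is at most $2^J\bar P(y)\Delta(\hat\lambda)$, and the mean squared error is at most $4^J\bar P(y)\,E[\Delta(\hat\lambda)^2+|\hat\lambda|^2]$.

We bound the minimum by its value at $\lambda_i^\circ=\mathbf 1(Q_i\in A_y)/(ng(Q_i))$. Clearly $E|\lambda^\circ|^2=\Gamma(y)/n$.

For a VC-subgraph class with envelope $F$, the expected squared supremum of the centered sample means is at most $M\,EF^2/n$, where $M$ depends only on the VC index (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Applied to the functions $\mathbf 1_{R\cap A_y}/g$, this gives $E\Delta(\lambda^\circ)^2\le M\,\Gamma(y)/n$. □

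For an integrable function $\beta$, we call $r(q)=\int d(v,q)\beta(v)\,dv$ its *response*. The next lemma does not use Assumption 2.4.

**Lemma 6.3.** *If $|\beta|\le f$ and $E[r(Q)^2/P(Q)]\le1/n$, then $R_n\ge|\int\beta|/6$. The same bound holds for any average treatment effect that involves treatment $k$.*

*Proof.* Set all other potential outcomes to zero, and let $Y_k$ be binary. Its conditional mean given $V$ is $1/2$ in model 0 and $(1+\beta/f)/2$ in model 1. The two parameters differ by $\int\beta/2$.

Given $Q=q$, the two outcomes with $D=k$ have probabilities $P(q)/2$ in model 0 and $(P(q)\pm r(q))/2$ in model 1. All other probabilities agree. The likelihood ratio of the sample thus has second moment $(1+E[r^2/P])^n\le e$ in model 0.

Suppose an estimator has root mean squared error at most $R$ in both models. Its mean in model 1 is within $R$ of the parameter of model 1. By Cauchy–Schwarz, that mean is also within $\sqrt e\,R$ of the parameter of model 0. Hence $|\int\beta|/2\le(1+\sqrt e)R\le 3R$. □

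In the rest of the proof, $\varepsilon=\exp(-t^p/2)$ and $t\to\infty$.

**Step 2: The upper bound.**

Take a representation of cost at most $b$, and let $\hat\theta=\sum_ia_i\hat B(ty_i)$. By (3.1), $\sum_ia_id(V-U,ty_i)=1$ unless $I(V-U)\ge t^p$. By Lemma 6.1,

$$\Big|\sum_ia_i\bar B(ty_i)-\theta\Big|\le\Big(1+\sum_i|a_i|\Big)\Pr\big(I(V-U)\ge t^p\big)\le\varepsilon^{1+o(1)}.$$

By Lemmas 6.1 and 6.2, each $\hat B(ty_i)$ has root mean squared error at most $n^{-1/2}\varepsilon^{-b/2+o(1)}$. With $\varepsilon=n^{-1/(2+b)}$, both bounds are $n^{-1/(2+b)+o(1)}$.

**Step 3: The lower bound.**

If $\kappa=0$, apply Lemma 6.3 with $\beta=f/\sqrt n$. Otherwise, fix $0<b<b'<b''<\kappa$, and let

$$\Lambda'=\{I<b'/b''\},\qquad \mathcal O=\{y:C(y)\le b,\ \pi(y)\le1\}.$$

The set $\mathcal O$ is compact, because $H\le b+1$ on it.

Tile $\mathbb R^J$ by the cells $\delta(z+[0,1)^J)$, $z\in\mathbb Z^J$. Let $\mathcal X$ be the union of the cells that meet $\Lambda'$. Let $\mathcal Y$ be the finite set of vertices of the cells that meet $\mathcal O$. Fix $\delta$ so small that $\sup_{\mathcal X}I<1$ and $C\le b'$ on $\mathcal Y$.

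The functions $d(\cdot,y)$, $y\in\mathcal Y$, are constant on cells. No linear combination of them equals one on $\mathcal X$. If one did, dilating its points by $(b''/b')^{1/p}$ would give a representation of cost at most $b''<\kappa$.

By finite-dimensional duality, there is therefore a function $\beta$, constant on cells and zero outside $\mathcal X$, with $\int\beta=1$ and with response $r=0$ on $\mathcal Y$.

On each closed cell, $r$ is affine in each coordinate separately. It is thus determined by its values at the vertices, and $r=0$ on all of $\mathcal O$. Also $r(y)=0$ when $\pi(y)\ge1$, since no type in $\mathcal X$ is then treated. We conclude that

$$r(y)\ne0\quad\Longrightarrow\quad C(y)>b.\tag{6.1}$$

Now let $\beta_t(v)=\varepsilon t^{-J}\beta(v/t)$. Its integral is $\varepsilon$ and its response is $r_t(q)=\varepsilon r(q/t)$. Since $\sup_{\mathcal X}I<1$, we have $|\beta_t|\le f$ for large $t$. In particular, $|r_t|\le P$ and $r_t^2/P\le1$.

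We split $E[r_t(Q)^2/P(Q)]$ into two parts.

- The event $H(Q)>(b+2)t^p$ contributes at most $\varepsilon^{b+2+o(1)}$, by Lemma 6.1.
- On its complement, (6.1) confines $Q/t$ to the compact set $\{H\le b+2,\ C\ge b\}$, which excludes the origin. There $g/P\le\varepsilon^{b+o(1)}$ uniformly. Moreover $r_t^2=O(\varepsilon^2)$, and the region has volume $O(t^J)$.

Hence $E[r_t(Q)^2/P(Q)]\le\varepsilon^{2+b+o(1)}$. For $0<\eta<b$, take $\varepsilon=n^{-1/(2+b-\eta)}$. Lemma 6.3 gives $R_n\ge\varepsilon/6$ for large $n$. Letting $\eta\downarrow0$ and $b\uparrow\kappa$ proves the lower bound.

For an average treatment effect, subtract the two estimators of Step 2, and apply Step 3 to each treatment in turn. □

## Appendix A: Additional Proofs

Since $\Lambda$ is open, we may take limits from below in (3.1). The identity therefore also holds when every $\mathbf 1(x_j<y_j)$ is replaced by $\mathbf 1(x_j\le y_j)$. We call this its *closed form*.

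### A.1 Proof of Corollary 3.2

Let $l$ be a maximal term. Take the grid cells of side $\delta$ in $\mathbb R^l$ that meet the projection of $\Lambda$. For each, choose $x^\circ\in\Lambda$ that projects into it. Apply (2.1) with $y_l$ the lower corner of the cell and $y_{-l}=x^\circ_{-l}$. Summing and dividing by $c_l$ gives a representation whose points are within $\delta\sqrt J$ of $\Lambda$. Since $C\le H$, the upper bound follows as $\delta\to0$.

Now suppose $c_{\mathbf J}\ne0$, and take a representation with distinct points and nonzero coefficients. As a distribution in $x$, $\partial_1\cdots\partial_Jd(x,y)$ is a point mass of size $(-1)^Jc_{\mathbf J}$ at $y$. Differentiating (3.1) shows that

$$\text{no point }y_i\text{ lies in }\Lambda.\tag{A.1}$$

Some point has $\pi(y_i)=0$. Its cost is $H(y_i)\ge\min_{I=1}H$. □

### A.2 Proof of Theorem 3.3

Let $\beta_0$ be a smooth probability density with compact support, and let $r_0$ be its response. By Assumption 2.3, $r_0\le MP$ for some constant $M$.

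We shall construct bounded, compactly supported functions $\beta_m$ with integral one, whose responses satisfy $0\le r_m\le r_0$ and $r_m\to0$ pointwise. This suffices. By dominated convergence, for every $\eta>0$ some $m$ has $E[r_m^2/P]\le\eta$. For large $n$, Lemma 6.3 applies to $\beta_m/\sqrt{n\eta}$ and gives $\sqrt n\,R_n\ge1/(6\sqrt\eta)$.

*Case (i).* We have $r_0(q)=\sum_l h_l(q_l)$, with each $h_l$ smooth and nonnegative. Let $\psi_l$ be $h_l$ multiplied by a smooth, compactly supported cutoff that takes values in $[0,1]$ and equals one on $|q_l|\le m$. Let $\phi_l$ be a smooth, compactly supported probability density in the other coordinates, with $\phi_{\mathbf J}=1$. Define

$$\gamma_l(v)=c_l^{-1}\,\phi_l(v_{-l})\Big(\prod_{j\in l}\partial_j\Big)\psi_l(v_l).$$

This function integrates to zero against any monomial in $S$ that omits an element of $l$. Since $l$ is maximal, $\gamma_l$ has integral zero and response $\psi_l(q_l)$. So $\beta_m=\beta_0-\sum_l\gamma_l$ has the required properties.

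*Case (ii).* After changing the signs of some coordinates, $\mathcal D$ is nondecreasing and $\mathcal D(0)=0$. Take $\beta_m(v)=\beta_0(v_1-m,\dots,v_J-m)$. □

### A.3 Proof of Theorem 3.4

By continuity and compactness of the unit sphere of $\mathbb R^l$, finitely many choices of $y_{-l}$ serve all unit vectors $z$, with a uniform margin. By homogeneity, there are $\eta>0$, $M<\infty$ and points $y(z)$ such that

$$y_l(z)=z,\qquad |y(z)|\le M|z|,\qquad C(y(z))\le-\eta|z|^p.$$

Under the conditions of Corollary 3.5, we use the points constructed in its proof, which have these properties.

Apply (2.1) with $\delta=1$ and $x=V-U$. Multiply by $Y_k$, take expectations, and sum over $z\in\mathbb Z^l$. The cubes $z+[0,1)^l$ tile $\mathbb R^l$, so

$$\theta=\frac1{c_l}\sum_{z\in\mathbb Z^l}\ \sum_{e\in\{0,1\}^l}(-1)^{|l|-\sum_je_j}\,\bar B\big(y(z)+e\big).\tag{A.2}$$

By Lemma 6.1,

$$\bar P(y(z)+e)\,\Gamma(y(z)+e)\le\exp\big(-\eta|z|^p/2+o(|z|^p)\big).$$

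The square roots of these numbers are summable.

Replace $\bar B$ by $\hat B$ in (A.2). Each observation lies in at most $2^{|l|}$ of the cubes $A_{y(z)+e}$, so only finitely many terms are nonzero. Lemma 6.2 and Minkowski's inequality bound the root mean squared error by $O(n^{-1/2})$.

Since $\pi(y(z))\ge\eta|z|^p$, the propensity score tends to zero along these cubes. It is continuous and less than one, so it is bounded away from one on their union.

If $g$ is known, obtain $w$ by replacing $\bar B(y(z)+e)$ in (A.2) with the indicator of $A_{y(z)+e}$. The variable $YD_k\mathbf 1(Q\in A_y)/g(Q)$ has mean $\bar B(y)$ and second moment at most $\bar P(y)\Gamma(y)$. The series for $YD_kw(Q)/g(Q)$ thus converges in $L^2$ and has mean $\theta$. □

### A.4 Proof of Corollary 3.6

A pair of opposite vertices is the unanimity rule, up to changes of sign. For that rule $\{1,2\}$ is a maximal term, and $S_3=1-s$ is a veto. Corollary 3.5 applies.

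We show that every other rule satisfies condition (i) of Theorem 3.3. Adding irrelevant arguments does not affect that condition. We may therefore take $J=3$ and a zero index.

*At most one pair is a term.* The maximal terms are then disjoint. A sum of two nonconstant functions of disjoint sets of variables takes at least three values. So there is only one maximal term, and (i) holds.

*Exactly two pairs are terms*, say $\{1,2\}$ and $\{1,3\}$. Write $\mathcal D=a(S_1,S_2)+b(S_1,S_3)$. Subtract $\min_sa(S_1,s)$ from $a$ and add it to $b$. Both functions become nonnegative.

*All three pairs are terms.* A zero index means that $\mathcal D^{-1}(1)$ has the same number $m$ of even and odd vertices. In the three-dimensional cube, each even vertex is adjacent to every odd vertex except its opposite. So $\mathcal D^{-1}(1)$ can be partitioned into edges, unless $m=1$ and the two vertices are opposite. The indicator of an edge is a nonnegative function of two coordinates, which gives (i). □

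### A.5 Proof of Theorem 4.1

**Costs and types.** If $y_1y_2\le0$, then $\pi(y)=0$ and $C(y)=|y|^2$. If $0<y_2\le y_1$, every treated $x$ has $I(x)\ge\max_jx_j^2\ge y_2^2$, with equality at $(\rho y_2,y_2)$. By symmetry, $C(y)=\max_jy_j^2$ whenever $y_1y_2>0$.

By (A.1), only points outside the ellipse $\Lambda$ matter. At such a point, convexity implies that one of the four closed quadrants with vertex $y$ misses $\Lambda$. We name the *type* of $y$ after that quadrant. Writing $S_j(a)=\mathbf 1(x_j<a)$, the function $d(\cdot,y)$ has the following form on $\Lambda$.

| Type | $d(\cdot,y)$ on $\Lambda$ |
|---|---|
| NE | $2-S_1(y_1)-S_2(y_2)$ |
| SW | $S_1(y_1)+S_2(y_2)$ |
| SE | $S_1(y_1)-S_2(y_2)$ |
| NW | $S_2(y_2)-S_1(y_1)$ |

We use two devices.

*Chaining.* Suppose $y$ and $y'$ are joined by an arc of $\partial\Lambda$ of a single type, with cost at most $b$. Approximate the arc by a staircase on its outer side. The corners have the same type, and their costs exceed $b$ by as little as we wish. The expressions at consecutive corners differ by $\pm(S_j(a)-S_j(a'))$. Adding the differences with $j=2$ to the expression at $y$ produces the tabulated expression at $(y_1,y_2')$.

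*Substitution.* A point of cost less than one has $|y_1|,|y_2|<1$. The functions $1$, $S_1(a)$ and $S_2(a)$, for $|a|<1$, are linearly independent on $\Lambda$, since they jump across distinct segments. Suppose that substituting numbers $F(a)$ for $S_1(a)$ and $S_2(a)$ makes the expression vanish at every point outside $\Lambda$ of cost less than $b\le1$. Then no combination of these expressions equals one, and $\kappa\ge b$.

**The case $\rho\le0$.** The arc of $\partial\Lambda$ in the positive quadrant has type NE and cost at most $1-\rho^2$. Chaining gives $2-S_1(0)-S_2(0)$, and the opposite arc gives $S_1(0)+S_2(0)$. Their sum is 2, so $\kappa\le1-\rho^2$.

If $y$ has type SE, separation gives a unit vector $a$ with $a_1\ge0\ge a_2$ and $a'y\ge(a'\Sigma a)^{1/2}\ge1$. Hence

$$C(y)\ge\max(y_1,0)^2+\min(y_2,0)^2\ge1.$$

Points of type NW also cost at least one.

A point of type NE and cost less than $1-\rho^2$ has positive coordinates. Indeed, if $y_2\le0$, its quadrant would contain $(\max(y_1,0),0)\in\Lambda$. Similarly, such points of type SW have negative coordinates. Substituting $F(a)=\mathbf 1(a>0)$ gives $\kappa\ge1-\rho^2$.

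**The case $\rho>0$.** The upper and lower boundaries of $\Lambda$ at $x_1=u$ are

$$h_\pm(u)=\rho u\pm\sqrt{(1-\rho^2)(1-u^2)}.$$

Let $\underline u=\sqrt{(1-\rho)/2}$, $\bar u=\sqrt{(1+\rho)/2}$ and $A(u)=u^2+\min(h_-(u),0)^2$. The point $(\underline u,-\underline u)$ is an end of the minor axis, so $A$ increases on $[\underline u,1]$. We claim that for $\max(\rho,\underline u)\le u\le\bar u$,

$$\min\{h_+(u)^2,A(u)\}\le\kappa\le\max\{h_+(u)^2,A(u)\}.\tag{A.3}$$

For the upper bound, the NE arc from $(u,h_+(u))$ to $(h_+(u),u)$ costs at most $h_+(u)^2$. It yields $2-S_1(u)-S_2(u)$. The SE arc from $(u,h_-(u))$ to $(-h_-(u),-u)$ costs at most $A(u)$. It yields $S_1(u)-S_2(-u)$. The opposite arcs yield $S_1(-u)+S_2(-u)$ and $S_2(u)-S_1(-u)$. These four expressions sum to 2.

For the lower bound, consider a point whose cost is below the minimum in (A.3).

- If it has type NE, both coordinates exceed $u$. For example, $y_1\le u$ would force $y_2\ge h_+(u)$.
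- If it has type SE, then $y_1<u$. Otherwise $y_2\le h_-(y_1)$ would give $C(y)\ge A(y_1)\ge A(u)$. Symmetrically, $y_2>-u$. Also $y_2<y_1$, since otherwise its quadrant contains one of the points $0$, $(y_1,\rho y_1)$, $(\rho y_2,y_2)$ of $\Lambda$. Both coordinates thus lie in $(-u,u)$.

The other two types are symmetric. Substituting $F=1$ on $(u,1)$, $F=1/2$ on $[-u,u]$ and $F=0$ on $(-1,-u)$ proves (A.3).

It remains to choose $u$.

If $\rho\le\rho_0$, take $u=\underline u$. Then $A=1-\rho$ and $h_+^2=(1-\rho)(1+2\rho)^2/2\le1-\rho$. So $\kappa\le1-\rho$, and Corollary 3.2 gives equality.

If $\rho\ge1/2$, take $u=\bar u$. Then $h_-=(2\rho-1)\bar u\ge0$, and $h_+^2=A=(1+\rho)/2$.

If $\rho_0\le\rho\le1/2$, then $h_-\le0$ on $[\underline u,\bar u]$. The difference $h_+^2-A$ is nonnegative at $\underline u$ and nonpositive at $\bar u$. At a zero, $h_+^2-h_-^2=u^2$ and $h_++h_-=2\rho u$. These equations give

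$$h_+=\frac{1+4\rho^2}{4\rho}\,u,\qquad u^2=\frac{16\rho^2(1-\rho^2)}{1+16\rho^2(1-\rho^2)},$$

and $\kappa=h_+^2$ by (A.3). □

### A.6 Proof of Theorem 4.2

*The untreated arm.* For a unit vector $a\ge0$, let $y=-(a'\Sigma a)^{1/2}a$. No $x\in\Lambda$ satisfies $x<y$. This single point is a representation, of cost $a'\Sigma a/\omega^2$.

For the converse we use the Euler characteristic. There is a linear functional on the span of the indicators of compact convex sets that equals one on each nonempty such set (Barvinok, 2002, Theorem I.7.4).

Take a representation, and suppose that every orthant $\{x\le y_i\}$ meets $\Lambda$. Then some compact convex $W\subset\Lambda$ meets them all. The closed form of (3.1) gives

$$\mathbf 1_W=\sum_ia_i\big(\mathbf 1_W-\mathbf 1_{W\cap\{x\le y_i\}}\big),$$

and applying the functional gives $1=0$.

So one of the orthants misses $\Lambda$. Its vertex has $\pi(y_i)=0$. By separation, $-a'y_i\ge(a'\Sigma a)^{1/2}$ for some unit vector $a\ge0$. Its cost is therefore at least $a'\Sigma a/\omega^2$. When $\Sigma$ has nonnegative entries, the minimum of $a'\Sigma a$ is one.

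*The treated arm.* Corollary 3.2 gives the upper bound. By the Perron–Frobenius theorem, $\Lambda$ contains points $x\ge0$ with $|x|^2$ arbitrarily close to $\lambda_{\max}(\Sigma)$. Any representation has a point $y_i>x$. That point has $\pi(y_i)=0$ and cost at least $|x|^2/\omega^2$. □

### A.7 Proof of Theorem 4.3

For even $J$, apply Corollary 3.2. Now let $J$ be odd. Write $y^+$ and $y^-$ for the positive and negative parts of $y$, and let $m(y)=\max(|y^+|^2,|y^-|^2)$. Then

$$\pi(y)=\min(|y^+|^2,|y^-|^2),\qquad C(y)=\omega^{-2}m(y)+(\omega^{-2}-1)\pi(y).\tag{A.4}$$

*Upper bound.* Corollary 3.2 gives $\kappa\le\omega^{-2}$. The set $l=\{1,\dots,J-1\}$ is a maximal term. For any $z\in\mathbb R^l$, we can choose the last coordinate of $y=(z,y_J)$ so that

$$|y^+|=|y^-|=\max(|z^+|,|z^-|).$$

Then $C(y)=(2\omega^{-2}-1)m(y)$, with $|z|^2/2\le m(y)\le|z|^2$. Using these values of $y_J$ in the construction of Appendix A.1 gives $\kappa\le\max(0,2\omega^{-2}-1)$. If $\omega^2>2$, Theorem 3.4 applies.

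*Lower bound.* Since $0\le\pi\le m$, (A.4) gives $C\ge m\cdot\min(\omega^{-2},2\omega^{-2}-1)$. It suffices to show that every representation has a point with $m(y_i)\ge1$.

Suppose not. After a small common translation and dilation, we may also assume that no coordinate of any $y_i$ is zero.

On the orthant $x\ge0$, the function $\sum_ia_id(x,y_i)-1$ is a linear combination of functions $\mathbf 1(x\ge z)$. Each such $z$ satisfies $0\le z\le y_i^+$ for some $i$. It therefore lies in $\Lambda$, and the combination vanishes at $z$. If some coefficient were nonzero, evaluating at a minimal $z$ with a nonzero coefficient would give a contradiction.

Thus (3.1) holds for all $x\ge0$. By the same argument, its closed form holds for all $x\le0$.

For large $L$, evaluate these identities at $(L,\dots,L)$, $(0,L,\dots,L)$ and $(0,-L,\dots,-L)$. We obtain

$$\sum_ia_i=1,\qquad\sum_{i:\,y_{i1}<0}a_i=1,\qquad\sum_{i:\,y_{i1}>0}a_i=1,$$

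which is impossible. □

## References

Andrews, D. W. K., and M. Schafgans (1998): "Semiparametric Estimation of the Intercept of a Sample Selection Model," *Review of Economic Studies*, 65, 497–517.

Armstrong, T., and M. Kolesár (2021): "Finite-Sample Optimal Estimation and Inference on Average Treatment Effects Under Unconfoundedness," *Econometrica*, 89, 1141–1177.

Barvinok, A. (2002): *A Course in Convexity*. American Mathematical Society.

Chamberlain, G. (1986): "Asymptotic Efficiency in Semi-Parametric Models with Censoring," *Journal of Econometrics*, 32, 189–218.

Clauser, J., M. Horne, A. Shimony, and R. Holt (1969): "Proposed Experiment to Test Local Hidden-Variable Theories," *Physical Review Letters*, 23, 880–884.

Donoho, D., and R. Liu (1991): "Geometrizing Rates of Convergence, III," *Annals of Statistics*, 19, 668–701.

Gao, F., and J. Wellner (2013): "Global Rates of Convergence of the MLE for Multivariate Interval Censoring," *Electronic Journal of Statistics*, 7; arXiv:1210.0807.

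Goff, L. (2024): "When Does IV Identification Not Restrict Outcomes?" arXiv:2406.02835.

Goh, C. (2018): "Rate-Optimal Estimation of the Intercept in a Semiparametric Sample-Selection Model," arXiv:1710.01423.

Groeneboom, P. (2013): "The Bivariate Current Status Model," *Electronic Journal of Statistics*, 7; arXiv:1209.0542.

Heckman, J. (1990): "Varieties of Selection Bias," *American Economic Review*, 80, 313–318.

Kamat, V., S. Norris, and M. Pecenco (2023): "Identification in Multiple Treatment Models under Discrete Variation," arXiv:2307.06174.

Khan, S., and E. Tamer (2010): "Irregular Identification, Support Conditions, and Inverse Weight Estimation," *Econometrica*, 78, 2021–2042.

Lee, S., and B. Salanié (2018): "Identifying Effects of Multivalued Treatments," *Econometrica*, 86, 1939–1963; arXiv:1805.00057.

Lewbel, A. (2007): "Endogenous Selection or Treatment Model Estimation," *Journal of Econometrics*, 141, 777–806.

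Lewbel, A., and T. T. Yang (2016): "Identifying the Average Treatment Effect in Ordered Treatment Models without Unconfoundedness," *Journal of Econometrics*, 195, 1–22.

Navjeevan, M., R. Pinto, and A. Santos (2023): "Identification and Estimation in a Class of Potential Outcomes Models," arXiv:2310.05311.

Nolde, N., and J. Wadsworth (2022): "Linking Representations for Multivariate Extremes via a Limit Set," *Advances in Applied Probability*, 54, 688–717.

Tsuda, T. (2022): "Treatment Effects with Multidimensional Unobserved Heterogeneity: Identification of the Marginal Treatment Effect," arXiv:2209.11444.

van der Vaart, A., and J. Wellner (1996): *Weak Convergence and Empirical Processes*. Springer.
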